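# Haven't We Met? With Large Tables and Unlucky Ties, Greedy Seating Can Be No Better Than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Citizens' assemblies reseat their members over many sessions so that many pairs get to talk. Barrett et al. build such schedules greedily, solving one integer linear program (ILP) per session, and guarantee a $1-1/e$ fraction of the optimum. We show that this guarantee is tight even when there are *no representativeness constraints* and every ILP is solved *exactly*. For each $\varepsilon>0$, we construct instances with $k$ large tables, and a way of breaking ties, such that the first $T$ greedy sessions bring together at most a $1-e^{-T/k}+\varepsilon$ fraction of all pairs, for every $T$. Random seating does essentially as well, whereas an optimal schedule lets almost all pairs meet in $k$ sessions. Tables of polylogarithmic size suffice. Consequently, under adversarial tie-breaking, the worst-case ratio without constraints is exactly $1-1/e$ for every saturation function $\min\{x,r\}$, and the greedy algorithm for covering designs has no constant approximation ratio when the block size may grow. For other saturation functions, we show that greedy can be as bad as random if the solver has a vanishing optimality gap.

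## 1 Introduction

If every session of a deliberation is seated as well as possible, will the participants end up well mixed? The members of a citizens' assembly discuss policy at tables whose composition changes from session to session, and organizers want each member to meet many others. Barrett, Gal, Gölz, Hong, and Procaccia [4] formalize this task as the *table allocation problem*. Having found it impractical to optimize a whole schedule at once, they use an ILP to add the best next session, one session at a time. Submodularity then guarantees a $1-1/e$ approximation [13], and they expect the actual performance to be much better.

There is good reason to hope for a better guarantee. The known bad examples for greedy coverage are set systems built for the purpose, in which the algorithm has few options. Without representativeness constraints, a table allocation instance is just three numbers, and the algorithm may choose *any* balanced partition. Once the number of agents and tables is fixed, all that an adversary controls is which optimal partition is returned when there are several.

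**Our approach and results.** We show that this control is enough to erase the whole advantage of optimization over random seating.

We begin with an easy case. If tables are large and the ILP solver may err by a factor $1-o(1)$, independent random partitions already form a greedy run, for any saturation function (Proposition 3.1). This limits the guarantees for the geometric and harmonic objectives recommended in [4] to about $0.787$ and $0.797$.

An exact solver is much harder to mislead. It exploits every fluctuation in the history of meetings, and the next table must be at least as good as each of exponentially many alternatives. We therefore build a history in which our intended tables always contain a constant fraction more unmet pairs than a typical table, and no other table does better. This margin keeps the algorithm on course, yet is too small to help it noticeably.

Our main result, Theorem 4.4, is an exact greedy run for the number of distinct meetings that stays within about $\varepsilon$ of random seating at all times. It applies to an infinite family of instances whose table sizes range from polylogarithmic in the number $n$ of agents to $\Theta(n^{1/3})$. Section 5 draws consequences for other objectives, for optimizing many sessions at once, and for covering designs.

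**Related work.** Hochbaum and Pathria [10] show that $1-1/e$ is tight for greedy maximum coverage. Fahrbach et al. [8] show that greedy approaches this ratio for the saturation functions $\min\{x,r\}$ as $r$ grows, although the algorithm of Barman et al. [3] then approaches ratio $1$. Both examples design the set system, which we cannot do. In the other direction, Balkanski et al. [2] prove that greedy beats $1-1/e$ in expectation in a model of random set systems. Follow-up work on table allocation develops heuristics that avoid the ILP [5].

The closest result is due to Schmand et al. [14], who determine how early a greedy algorithm for the social golfer problem can run out of repetition-free sessions. Like theirs, our schedule starts by exhausting all pairs inside subsets of the agents. In our setting the algorithm continues once repetitions become unavoidable, and controlling those later sessions is the main difficulty.

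Our proof borrows Wilson's cyclotomic method [15] and the idea of independently randomizing a structure placed on the lines of a geometry [7, 12]. It also uses a subsampling argument from the study of random Cayley graphs [1], and our gadget is a coset complex in the spirit of [11].

## 2 Model

**Table allocation without constraints.** There are $n$ agents and $k$ tables of size $s=n/k$. A *partition* splits the agents into $k$ sets of size $s$, and every partition is allowed. A *schedule* $Z$ consists of $T$ partitions, one per session.

A *saturation function* $f:\mathbb N\to\mathbb R_{\ge0}$ is nondecreasing and concave, with $f(0)=0$. Its objective $\hat f(Z)$ is the sum, over all pairs of agents, of $f$ applied to the number of times the pair meets. We write $f^r(x):=\min\{x,r\}$, so $\hat f^1$ counts the pairs that have met. The other pairs are *unmet*.

**Greedy runs.** A sequence of partitions is an *exact greedy run* for $f$ if each partition maximizes the increase in $\hat f$ given its predecessors. Its first $T$ partitions achieve at least a $1-1/e$ fraction of the optimum for $T$ sessions [13].

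**Two benchmarks.** Independent uniformly random partitions let an expected fraction
$$1-\Big(1-\frac{s-1}{n-1}\Big)^T=1-e^{-T/k}\pm O(1/s+1/k)$$
of the pairs meet. Every exact greedy run for $f^1$ does at least as well, since the best next partition is at least as good as a random one.

If $k\ge s$ is a prime power, one can do much better. Identify the agents with $X\times\mathbb F_k$, where $X\subseteq\mathbb F_k$ has size $s$. In session $\alpha\in\mathbb F_k$, use the tables $\{(x,\alpha x+\beta):x\in X\}$ for $\beta\in\mathbb F_k$. This classical *line schedule* repeats no meeting, so it is optimal for $T=k$ and every $f$. It brings together $k^2\binom s2\ge(1-1/s)\binom n2$ pairs.

The line schedule is itself an exact greedy run. On these instances, a bad example for $T=k$ must therefore rely on tie-breaking.

## 3 Greedy Runs with an Inexact Solver

When tables are large, a random history leaves no table noticeably better than average.

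**Proposition 3.1.** *Fix a saturation function with $f(1)=1$. Let $k\to\infty$ through prime powers, with $\ln^3k\le s\le k$ and $T=k$. With probability $1-o(1)$, a sequence of $T$ independent uniformly random partitions has two properties:*

1. *Each partition achieves a $1-o(1)$ fraction of the largest possible increase in $\hat f$.*
2. *The schedule achieves a fraction $\mathbb E[f(\mathrm{Poi}(1))]+o(1)$ of the optimum.*

The proof uses standard concentration arguments and appears in Appendix A. For the geometric function with base $1/2$, scaled so that $f(1)=1$, the fraction is $2(1-e^{-1/2})\approx0.787$. For the harmonic function it is $\int_0^1\frac{1-e^{-x}}x\,dx\approx0.797$.

This says nothing about an exact solver, which would generally reject these partitions and create a history that is no longer random.

## 4 Greedy Runs with an Exact Solver

In this section the objective is $\hat f^1$. Fix $\varepsilon\in(0,1)$ and put $\Lambda:=\lceil\ln(1/\varepsilon)\rceil$.

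We proceed in three steps. First, we turn a symmetric coverage instance into a graph (Lemma 4.1). Second, we tile the pairs of agents with blown-up copies of this graph and randomize the order in which they are covered (Lemma 4.2). Third, we show that the intended tables are always optimal (Lemma 4.3).

### 4.1 The Gadget

Let $J:=[dL]$ be a set of *labels*. Consider the coverage instance whose elements are the $d$-subsets of $J$, where label $j$ covers the subsets containing $j$. By symmetry, every ordering of the labels is greedy. After $t$ steps, the uncovered fraction of all elements, and of the elements of an unused label, are respectively
$$\rho_t:=\binom{dL-t}{d}\Big/\binom{dL}{d},\qquad \gamma_t:=\binom{dL-1-t}{d-1}\Big/\binom{dL-1}{d-1}.$$
Their difference will be our margin. Direct calculation gives
$$\eta_t:=\gamma_t-\rho_t=\frac{t\gamma_t}{dL},\qquad \rho_t-\rho_{t+1}=\frac{\gamma_t}L,\qquad 1-\rho_t\le\frac tL.\tag{1}$$
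Since $\rho_t=\prod_{i=0}^{d-1}(1-\frac t{dL-i})$, we can fix an odd $d>\Lambda$ such that, for all large $L$,
$$|\rho_t-e^{-t/L}|\le e^{-\Lambda}/4\qquad(0\le t\le\Lambda L).\tag{2}$$

In the rest of this section and in Appendices B and C, constants in $O(\cdot)$ depend only on $\Lambda,d,L$ unless stated otherwise.

**Lemma 4.1.** *Let $L$ be sufficiently large and let $\pi>dL$ be prime. For arbitrarily large powers $m$ of $\pi$, there is an $m$-partite graph $G$ on $V=V_1\cup\dots\cup V_m$, with a family $\mathcal C_j$ of $m$-cliques for each $j\in J$, such that all families have the same size $\nu$, a power of two, and the following hold.*

*(a) Each edge has a* type*, which is a $d$-subset of $J$. The edge lies in exactly one clique of $\mathcal C_j$ if $j$ is in its type, and in none otherwise.*

*(b) At each vertex of a clique $C\in\mathcal C_j$, the types of the $m-1$ edges of $C$ are equally distributed over the $d$-sets containing $j$.*

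*(c) A vertex outside $C\in\mathcal C_j$ has $O(1)$ neighbors in $C$.*

*(d) Let $U\subseteq J$ have size $t$, where $1\le t<\Lambda L$, and put $\kappa:=1-\eta_t/2$. Define $\xi_U(u,v):=\mathbb 1\{\text{the type of }uv\text{ avoids }U\}-\rho_t$ on edges, and $\xi_U:=0$ elsewhere. Let $w\in[0,1]^V$ have total weight $W\le m$, with $w(C)\le\kappa m$ for all $C\in\mathcal C_j$, $j\notin U$. Then*
$$\sum_{(u,v)\in V^2}\xi_U(u,v)\,w_uw_v\le\big(\kappa\eta_t+O(m^{-1/6})\big)\,mW.$$

Property (d) says that the full margin $\eta_t$ is available only near a clique with an unused label.

*Proof sketch.* The cliques through an edge are related by an algebraic move, and a parity condition assigns their labels. Moves along disjoint edges do not commute, which forces two vertices to have few common neighbors outside their common cliques. Hence almost all weighted edges lie within a few cliques, where an eigenvalue bound applies. Appendix B gives the full proof. □

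Fix $L\ge4/\varepsilon$ and $\pi$ as in the lemma. Then fix an admissible $m\ge4/\varepsilon$, large enough in terms of $\Lambda,d,L$ for the estimates in Appendix C. By (a), $G$ has exactly $L\nu$ edges between any two parts.

### 4.2 The Schedule

We use the following theorem of Wilson [15]. *Given positive integers $I$ and $N$, let $p\equiv1\pmod I$ be a sufficiently large prime power. Prescribe, for each $1\le i<j\le N$, a coset of the subgroup of index $I$ in $\mathbb F_p^*$. Then there are $a_1,\dots,a_N\in\mathbb F_p$ such that each $a_j-a_i$ lies in its prescribed coset.*

Since $\pi$ does not divide $L\nu$, we can apply it with $I=L\nu$ and a power $p\ge\Lambda m$ of $\pi$. Let $M$ be the subgroup. We obtain an injection $\varphi:V\to\mathbb F_p$ such that, for all $a<b$, the differences $\varphi(v)-\varphi(u)$ over edges with $u\in V_a$ and $v\in V_b$ represent each coset of $M$ exactly once.

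**Agents.** All parameters so far are constants. Let $s$ be a large power of $\pi$ and let $D\ge3$ be an integer. Set
$$n:=ms^D,\qquad k:=n/s,\qquad q:=k/p,$$
and assume $s\ge(\ln n)^{25}$. For large $s$, the number $q$ is a power of $\pi$ with $q\ge\max\{s,p^2\}$. From now on, $o(1)$ refers to $s\to\infty$.

Choose $X\subseteq\mathbb F_q$ of size $s$ and split it into $X_1,\dots,X_m$, each of size $s_0:=s/m$. The agents are the triples $(x,y,z)\in X\times\mathbb F_q\times\mathbb F_p$. Such an agent is in *part* $a$ if $x\in X_a$, and it is in *layer* $z$.

**Blocks.** Fix an injection $\tau:M\times\mathbb F_p\to\mathbb F_q$. Each tuple $(\mu,c,\alpha,\beta)\in M\times\mathbb F_p\times\mathbb F_q^2$ defines a *block* $B$ of *color* $(\mu,\alpha)$. It is the union of the disjoint groups
$$B[u]:=\big\{\big(x,\ \tau(\mu,c)x^2+\alpha x+\beta,\ \mu\varphi(u)+c\big):x\in X_a\big\}\qquad(a\in[m],\ u\in V_a).$$
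For $C\in\mathcal C_j$, the set $B[C]:=\bigcup_{u\in C}B[u]$ has size $s$.

For each edge $uv$ of $G$, the block *owns* all pairs between $B[u]$ and $B[v]$. These pairs inherit the type of $uv$ and the color of $B$. We need three facts.

- **(F1)** A pair of agents in different parts and different layers has exactly one owner, and other pairs have none. Indeed, the two parts and the two layers determine $\mu$, the edge $uv$, and $c$. The two points $(x,y)$ then determine $\alpha$ and $\beta$.
- **(F2)** Two blocks share at most $2p$ agents, since their polynomials agree at no more than two values of $x$. An agent lies in at most $p$ blocks of each color, since $c$ determines $\beta$.
- **(F3)** For a fixed color and clique $C$, the $k$ sets $B[C]$ form a partition. Indeed, an agent determines first $c$ and then $\beta$.

**Sessions.** For each color, independently choose a uniformly random ordering of $J$. The schedule consists of the following phases.

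1. *First opening phase.* Identify each part with $\mathbb F_s^D$. For each direction, seat all parts along the lines in that direction. This takes $(s^D-1)/(s-1)\ge k/m$ sessions, in which each pair within a part meets once.
2. *Second opening phase.* For each $\alpha\in\mathbb F_q$, use the tables $\{(x,\alpha x+\beta,z):x\in X\}$ for all $\beta,z$. Each pair in the same layer and different parts meets once.
3. *Rounds $t=0,\dots,\Lambda L-1$.* For each color, let $j$ be its $(t+1)$st label. For every $C\in\mathcal C_j$, use the partition from (F3). A round takes $|M|q\nu=(1-1/p)k/L$ sessions.

### 4.3 Why Is Every Session Optimal?

Consider the start of round $t$. All pairs without an owner have met. An owned pair is unmet exactly when its type avoids the first $t$ labels of its color, which has probability $\rho_t$.

Put $\xi(i,i'):=\mathbb 1\{i,i'\text{ unmet}\}-\rho_t$ for owned pairs, and $\xi:=0$ otherwise. Then, for every pair,
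$$\mathbb 1\{i,i'\text{ unmet}\}\le\rho_t+\xi(i,i').\tag{3}$$
Given a set $S$ of $s$ agents, call a block *heavy* if it contains at least $s^{2/3}$ of them. Call a pair in $S$ *light* if it has an owner that is not heavy.

**Lemma 4.2.** *For large $s$, the orderings can be chosen such that, at the start of every round:*

*(i) For every set $B[C]$ and agent $i$, the sum of $\xi(i,i')$ over those $i'\in B[C]$ for which $B$ does not own $\{i,i'\}$ is at most $s/m$.*

*(ii) For every $s$-set $S$, the sum of $\xi$ over the ordered light pairs of $S$ is at most $s^2/m$.*

*Proof sketch.* Different colors are independent, and the sum in (i) involves many colors. For (ii), the light pairs in a small random sample of $S$ have distinct colors, and there are few enough samples for a union bound. See Appendix C. □

Fix such orderings. Call $B[C]$ *fresh* if $C\in\mathcal C_j$ for a label $j$ outside the first $t$ labels of the color of $B$. By Lemma 4.1(b), every member of a fresh table has exactly $\gamma_t(1-1/m)s$ unmet partners at that table.

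**Lemma 4.3.** *For large $s$, at the start of every round, no set of $s$ agents contains more unmet pairs than a fresh table.*

*Proof sketch.* If a set is close to a fresh table, each exchanged agent loses a constant fraction of the margin $\eta_ts$. If it is far from all fresh tables, Lemma 4.1(d) controls its heavy blocks and Lemma 4.2(ii) controls the remaining pairs. See Appendix C. □

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$, there are a prime $\pi$ and a power $m$ of $\pi$ with the following property. Let $s$ be a sufficiently large power of $\pi$, and let $n=ms^D$ for an integer $D\ge3$ such that $s\ge(\ln n)^{25}$. Then the instance with $n$ agents, $k=n/s$ tables, and no representativeness constraints has an exact greedy run for $f^1$ whose first $T$ sessions let at most*
$$\big(1-e^{-T/k}+\varepsilon\big)\binom n2$$
*pairs meet, for every $T$.*

*Proof.* We first show that the schedule has a property stronger than being greedy:

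> $(*)$ Each table, when it is used, contains at least as many unmet pairs as any $s$-set contained at the start of the current opening phase or round.

In the first opening phase, all pairs at every table are new. Afterwards, only pairs in different parts are unmet, so by convexity an $s$-set contains at most $\binom m2s_0^2$ unmet pairs. The tables of the second opening phase attain this number.

Every table of round $t$ is fresh at the start of the round. By (F1) and Lemma 4.1(a), no owned pair is seated together twice in one round. The table therefore keeps its unmet pairs until it is used, and Lemma 4.3 gives $(*)$.

The number of unmet pairs in a set never increases, so $(*)$ implies that the schedule is an exact greedy run. After the last round, continue it greedily in any way.

It remains to count meetings. The opening phases bring together at most a $1/m+1/p$ fraction of all pairs. By (1), round $t$ adds at most
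$$\frac kL\cdot k\,\gamma_t\binom s2\le(\rho_t-\rho_{t+1})\binom n2$$
pairs. The opening has at least $k/m\ge\Lambda k/p$ sessions, so together with the first $t\le\Lambda L$ rounds it has at least $tk/L$ sessions.

For $T\le\Lambda k$, take $t=\lceil TL/k\rceil$. By (2), the fraction of pairs that have met after $T$ sessions is at most
$$\frac1m+\frac1p+1-\rho_t\le1-e^{-T/k}+\frac1m+\frac1p+\frac1L+\frac\varepsilon4\le1-e^{-T/k}+\varepsilon.$$
For $T>\Lambda k$, the claimed bound exceeds $\binom n2$. □

## 5 Consequences

**Corollary 5.1.** *For every integer $r\ge1$, the infimum of the approximation ratios of exact greedy runs for $f^r$, over instances without representativeness constraints, is $1-1/e$.*

*Proof.* Take the first $k$ sessions from Theorem 4.4 and repeat each $r$ times in a row. Before each copy of the $j$th session, a pair has marginal value $1$ if it did not meet in the first $j-1$ original sessions, and $0$ otherwise. So this is an exact greedy run for $f^r$, of value at most $r(1-1/e+\varepsilon)\binom n2$.

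Since $k\ge s$ is a prime power, we can instead repeat the line schedule $r$ times, which gives at least $r(1-1/s)\binom n2$. Let $s\to\infty$ and then $\varepsilon\to0$. The matching guarantee is that of [13]. □

One might try to repair the algorithm by optimizing several sessions per ILP. The example survives this for suitable batches whose average length is linear in $T$.

**Corollary 5.2.** *The first $k$ sessions of the run in Theorem 4.4 split into a number of consecutive batches bounded in terms of $\varepsilon$, such that each batch is a jointly optimal extension of its length.*

*Proof.* Use the opening phases and rounds as batches, truncating the last one. There are at most $L+2$ of them. The gain from $b$ tables is at most $b$ times the best gain from one table, and $(*)$ shows that each batch attains this bound. □

A *covering design* is a family of $s$-subsets of $[n]$ that covers all pairs. A standard construction repeatedly adds an $s$-set with the most uncovered pairs [9].

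**Corollary 5.3.** *With arbitrary tie-breaking, this construction has no approximation ratio that is bounded independently of $n$ and $s$.*

*Proof.* By $(*)$, our tables form the start of a run of this algorithm. Some pairs remain uncovered after any $T<k\ln(1/\varepsilon)$ sessions, so the run uses at least $k^2\ln(1/\varepsilon)-k$ sets.

The $k^2$ tables of the line schedule miss only the pairs inside $s$ columns of size $k$. Cutting a column into pieces of size at most $s/2$ and joining each two pieces covers it with $O(k^2/s^2)$ sets. Thus $(1+O(1/s))k^2$ sets suffice. □

## 6 Discussion

For the objectives $\hat f^r$, neither the freedom to choose any partition nor an exact solver improves the worst-case guarantee of [4]. A better guarantee needs a further ingredient, such as a bound on the table size or a rule for breaking ties. Our instances are far larger than real assemblies, and they do not contradict the good empirical performance reported there.

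We leave two questions open. The first is whether uniformly random tie-breaking does substantially better at large tables. The second is whether Proposition 3.1 has a counterpart with an exact solver for strictly concave functions, such as the geometric and harmonic ones. Our construction needs pairs within a part to stop mattering after the opening, which fails for those functions.

# Appendix

## A Proof of Proposition 3.1

The marginal $\Delta f(x):=f(x+1)-f(x)$ is nonincreasing and lies in $[0,1]$. For $t<k$, let $b_t:=\mathbb E[\Delta f(\mathrm{Poi}(t/k))]\ge1/e$.

**Gain of a random partition.** A pair meets in each session with probability $(1-o(1))/k$. Its expected marginal after $t$ sessions is therefore $b_t+o(1)$, uniformly in $t$. Replacing one session changes the average marginal over all pairs by at most $2/k$. By McDiarmid's inequality, with high probability this average is $b_t+o(1)$ for all $t$.

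Given the first $t$ sessions, the next gain is a function of a uniformly random permutation of the agents, and a transposition changes it by at most $2s$. By Azuma's inequality, it deviates from its mean by more than $sn^{2/3}$ with probability $e^{-\Omega(n^{1/3})}$. So with high probability all gains are $(b_t+o(1))k\binom s2$.

The optimum is $k^2\binom s2$, and
$$\frac1k\sum_{t<k}b_t\to\int_0^1\mathbb E[\Delta f(\mathrm{Poi}(x))]\,dx=\mathbb E[f(\mathrm{Poi}(1))].$$
This proves the second claim.

**Gain of any partition.** Fix $\delta>0$, a time $t$, and a set of $\ell:=\lceil\ln^2k\rceil$ agents. Count a meeting inside this set only if it is the only one in its session. This can only increase the marginals.

Each session counts a given pair with probability $(1-O(\ell^2/k))\frac{s-1}{n-1}=(1-o(1))/k$. The counts are multinomial, hence negatively associated, so Hoeffding's bound applies to their images under the monotone function $\Delta f$ [6]. The average marginal in the set thus exceeds $b_t+\delta$ with probability $e^{-\Omega(\delta^2\ell^2)}$.

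A union bound covers all of the at most $kn^\ell\le k^{2\ell+1}$ choices of time and set. Averaging over $\ell$-subsets extends the bound to all $s$-sets. Hence no partition gains more than $(b_t+\delta)k\binom s2$, which proves the first claim. □

## B Proof of Lemma 4.1

### Step 1: Splittings

A *splitting* is a partition of $J$ into $L$ classes of size $d$. Let $R$ be the number of splittings. Given $x\in\mathbb F_2^J$, call a class *odd* if $x$ has odd weight on it. Put $\theta:=e^{-\Lambda}/(4d)$.

**Lemma B.1.** *For large $L$, each $x\in\mathbb F_2^J$ of weight at least $3$ has exactly one odd class in at most a $\theta$ fraction of the splittings.*

*Proof.* Choose $b\ge3$ with $(b+1)2^{-b}\le\theta/2$, and take a uniformly random splitting. If $x$ has weight at most $b$, its support elements lie in distinct classes with probability tending to $1$ as $L\to\infty$. In that event at least three classes are odd.

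Otherwise, fix $b$ elements of the support. Up to a total variation error that tends to $0$ uniformly in $x$, they lie in distinct classes and their $b(d-1)$ classmates are independent and uniform in $J$. In this model, if $x$ has density $\phi$, each of the $b$ classes is independently odd with probability $(1+(1-2\phi)^{d-1})/2$. This is at least $1/2$ because $d$ is odd. So the probability that at most one of them is odd is at most $(b+1)2^{-b}$. □

Since $R$ divides $(dL)!$, there are arbitrarily large powers $m$ of $\pi$ with $m\equiv1\pmod{2R}$. Identify $[m]$ with $\mathbb F_m$, and identify the splittings with the cosets of the subgroup of index $R$ in $\mathbb F_m^*$. This subgroup contains $-1$.

Call a $2$-subset $E=\{a,b\}$ of $[m]$ a *slot*, and let $P_E=P_{ab}$ be the splitting given by the coset of $a-b$. The slots with a given splitting form an $(m-1)/R$-regular Cayley graph. Each nontrivial eigenvalue is an average of $R$ terms that are Gauss sums up to unit factors, so it has absolute value at most $\sqrt m$. The adjacency matrix is therefore within $\sqrt m$, in operator norm, of the constant matrix with entries $1/R$.

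Consequently, if $\psi$ maps splittings to $[-1,1]$ with mean $\bar\psi$, then for all $w\in[0,1]^m$,
$$\sum_{a\ne b}\psi(P_{ab})w_aw_b\le\bar\psi\Big(\sum_aw_a\Big)^2+R\sqrt m\sum_aw_a.\tag{4}$$

### Step 2: Patterns

Let $Q:=2^{(d-1)L}$. A *configuration* $\omega$ consists of values $\omega_E\in\mathbb F_Q$ for all slots, and values $\omega_{E,E'}\in\mathbb F_Q$ for all ordered pairs of disjoint slots, subject to
$$\omega_{E,E'}+\omega_{E',E}=\omega_E\,\omega_{E'}.\tag{5}$$
A *move along $E$* by $\lambda\in\mathbb F_Q$ adds $\lambda$ to $\omega_E$, and adds $\lambda\omega_{E'}$ to $\omega_{E',E}$ for every $E'$ disjoint from $E$. Moves preserve (5), and moves along intersecting slots commute. The moves along slots containing $a$ thus generate a group $\Gamma_a\cong\mathbb F_Q^{m-1}$. An element of this group is determined by how it shifts the values $\omega_E$ with $a\in E$.

Let $V_a$ be the set of orbits of $\Gamma_a$. The *pattern* of $\omega$ consists of its $m$ orbits, one in each $V_a$. Call two distinct vertices *linked* if they lie in a common pattern.

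For $u\in V_a$, the value $\omega_E$ is constant on $u$ if $a\notin E$, and $\omega_{E,E'}$ is constant on $u$ if $a\notin E'$. We write $u_E$ and $u_{E,E'}$ for these values.

**Lemma B.2.** *(i) Linked vertices $u\in V_a$ and $v\in V_b$ lie in exactly $Q$ patterns, whose configurations differ by moves along $\{a,b\}$. The patterns of distinct configurations share at most two vertices.*

*(ii) For distinct vertices $u,u'$, at most $2Q$ vertices $v$ are linked to both without $u,u',v$ lying in a common pattern.*

*Proof.* (i) Two configurations in $u\cap v$ differ by an element of $\Gamma_a$ that fixes all $\omega_E$ with $b\notin E$. This is a move along $\{a,b\}$. Conversely, all such moves preserve $u$ and $v$. A third common vertex would fix $\omega_{\{a,b\}}$ as well, making the configurations equal.

(ii) Let $u\in V_a$ and $u'\in V_c$, where possibly $a=c$. Let $v\in V_b$ be linked to both, so $b\notin\{a,c\}$. Choose $\omega\in u\cap v$ and $\omega'\in u'\cap v$. They differ by an element of $\Gamma_b$.

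Suppose first that $u_E=u'_E$ for all slots $E$ avoiding $a$ and $c$. Then $\omega'$ arises from $\omega$ by a move along $\{a,b\}$ followed by a move along $\{b,c\}$. The pattern of the intermediate configuration contains $u,u',v$, so no vertex needs to be counted.

Otherwise, fix a slot $E'$ avoiding $a$ and $c$ with $u_{E'}\ne u'_{E'}$. We must have $b\in E'$, since otherwise both values equal $v_{E'}$. This leaves two choices for $b$.

Given $u$ and $b$, the values $v_E$ with $a\in E$ and $b\notin E$ determine $\omega$ up to a move along $\{a,b\}$, and so they determine $v$. It suffices to show that all but one of these values are forced.

If $a\ne c$, then $v_E=u'_E$ for all such slots except $\{a,c\}$. If $a=c$, all but one of these slots are disjoint from $E'$. For those, applying (5) to $\omega$ and $\omega'$ gives
$$u_{E,E'}+v_{E',E}=v_Eu_{E'},\qquad u'_{E,E'}+v_{E',E}=v_Eu'_{E'}.$$
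Subtracting determines $v_E$, because $u_{E'}\ne u'_{E'}$. □

### Step 3: Labels and Properties (a)–(c)

For a splitting $P$, the vectors in $\mathbb F_2^J$ with no odd class form a subspace $H_P$ of size $Q$. For each slot, fix an additive isomorphism $\iota_E:\mathbb F_Q\to H_{P_E}$. Write $\mathbf 1_j$ for the $j$th unit vector, and define
$$\sigma(\omega):=\mathbf 1_1+\sum_E\iota_E(\omega_E).$$
The pattern of $\omega$ has *label* $j$ if $\sigma(\omega)=\mathbf 1_j$. Let $\mathcal C_j$ be the family of patterns with label $j$. Let $G$ join two vertices if they lie in a common labeled pattern.

Every splitting is assigned to some slot, and the spaces $H_P$ together span all vectors of even weight. Moreover, all choices of the values $\omega_E$ extend to equally many configurations. Hence $\sigma$ takes each vector of odd weight equally often, and the families $\mathcal C_j$ have a common size $\nu$ that is a power of two. For an unlabeled pattern, $\sigma$ has weight at least $3$.

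Consider linked vertices in $V_a$ and $V_b$. On their $Q$ common patterns, $\sigma$ runs once through a coset of $H_{P_{ab}}$, that is, through all vectors with prescribed parities on the classes. This coset contains a unit vector if and only if exactly one class is odd. In that case, it contains precisely the $\mathbf 1_j$ with $j$ in that class. Taking this class as the type of the edge proves (a).

In a pattern with label $j$, the edge in slot $E$ has as its type the class of $j$ in $P_E$. All splittings occur equally often among the slots containing a given $a$, which proves (b).

For (c), let $v\notin C$ and fix $u\in C$. Each neighbor of $v$ in $C\setminus\{u\}$ is linked to both $u$ and $v$. At most $Q$ patterns contain $u$ and $v$, and each of them contains at most one further vertex of $C$. By Lemma B.2(ii), $v$ has at most $3Q+1$ neighbors in $C$.

### Step 4: Property (d)

Call a pattern, labeled or not, *large* if its weight is at least $m^{2/3}$. Let $K$ be the number of large patterns. By Lemma B.2(i), any $K'$ of them have a union of weight at least $K'm^{2/3}-K'^2$. For $K'=\lceil2m^{1/3}\rceil$ this would exceed $m$, so $K\le2m^{1/3}$. Taking $K'=K$ now gives $K\le2Wm^{-2/3}$. Therefore
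$$K^2=O(Wm^{-1/3}),\qquad\sum_{C\text{ large}}w(C)\le W+K^2.$$

**Edges inside large patterns.** Within a pattern, the value of $\xi_U$ in slot $E$ depends only on $P_E$. Its mean over all splittings is $\eta_t$ if the pattern has a label outside $U$, and $-\rho_t$ if it has a label in $U$.

For an unlabeled pattern, Lemma B.1 bounds the mean by $\theta(1-\rho_t)\le\theta t/L\le\eta_t/2$. Here we used (1) and the bound $\gamma_t\ge\rho_t\ge e^{-\Lambda}/2$ from (2).

Since $\kappa\ge1/2$ and $w(C)\le m$, inequality (4) bounds the contribution of $C$ in all three cases by $(\kappa\eta_tm+R\sqrt m)\,w(C)$. Two patterns share at most one edge, so multiple counting changes the total by at most $K^2$. The edges inside large patterns thus contribute at most
$$\kappa\eta_tmW+O(m^{2/3}W).$$

**Other edges.** Let $G'$ consist of the remaining edges of $G$, and let $\deg(v)$ be the weight of the neighbors of $v$ in $G'$. A pattern containing an edge of $G'$ is not large. By Lemma B.2, the common $G'$-neighbors of two distinct vertices therefore have weight at most $Qm^{2/3}+2Q$. Expanding the square,
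$$\sum_vw_v\deg(v)^2\le(Qm^{2/3}+2Q+1)W^2.$$
By Cauchy–Schwarz and $W\le m$, we get $\sum_vw_v\deg(v)=O(m^{5/6}W)$. Since $\xi_U\le1$, this bounds the contribution of $G'$, and (d) follows. □

## C Deferred Proofs for the Schedule

We first bound the heavy blocks of an $s$-set $S$. By (F2), any $K$ of them cover at least $Ks^{2/3}-pK^2$ agents of $S$. For large $s$ and $K=\lceil2s^{1/3}\rceil$, this would exceed $s$. So there are at most $2s^{1/3}$ heavy blocks. It follows that at most $4ps^{2/3}$ agents lie in two or more heavy blocks, and that
$$\sum_{B\text{ heavy}}|S\cap B|\le s+4ps^{2/3}=(1+o(1))s.\tag{6}$$

### C.1 Proof of Lemma 4.2

For an owned pair, $\xi$ has mean zero, lies in an interval of length $1$, and depends only on the ordering of the pair's color. We show that (i) and (ii) each hold with probability $1-o(1)$.

**Part (i).** The sum has at most $s$ terms. By (F2), at most $2p^2$ of them have any one color: agent $i$ lies in at most $p$ blocks of that color, and each of these other than $B$ meets $B$ in at most $2p$ agents.

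Grouping the terms by color, Hoeffding's inequality bounds the failure probability by $\exp(-s/(mp)^2)$. The number of choices of $t,B,C,i$ is at most a constant times $n^3$. Since $s\ge(\ln n)^{25}$, a union bound suffices.

**Part (ii).** Put $\ell:=\lceil\ln^2n\rceil$. A *test* consists of a round, a sequence of $\ell$ agents, and a set $\mathcal B$ of at most $\ell$ blocks. A pair of positions in the sequence is *relevant* if its agents form a pair with an owner outside $\mathcal B$. The test is *rainbow* if all relevant pairs of positions have distinct colors. None of this depends on the orderings.

For a rainbow test, Hoeffding's inequality shows that the sum of $\xi$ over relevant pairs exceeds $\binom\ell2/(2m)$ with probability at most $\exp(-\binom\ell2/(2m^2))$. There are at most $n^2$ blocks, and hence $n^{O(\ell)}$ tests. So with probability $1-o(1)$, no rainbow test exceeds this bound. Assume that this is the case.

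Now fix any round and any $s$-set $S$. Draw $\ell$ agents from $S$ independently and uniformly, and let $\mathcal B$ consist of the heavy blocks that contain a sampled agent. The relevant pairs are then exactly the light ones. Except with probability $4p\ell s^{-1/3}$, no sampled agent lies in two heavy blocks, and so $|\mathcal B|\le\ell$.

By (F2), each agent of $S$ is in at most $ps^{2/3}$ light pairs of any given color. Given two distinct pairs of positions, expose last a position that belongs only to the second. This shows that both are light and of equal color with probability at most $ps^{-1/3}$.

The sample is thus a rainbow test except with probability $p(4\ell+\ell^4)s^{-1/3}$, which is $o(1)$ because $s\ge(\ln n)^{25}$. Let $\Sigma$ be the sum in (ii). Taking the expectation of the sum over relevant pairs, and using $\xi\le1$ on the exceptional samples, gives
$$\binom\ell2\frac{\Sigma}{s^2}\le\binom\ell2\Big(\frac1{2m}+o(1)\Big).$$
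Hence $\Sigma\le s^2/m$ for large $s$. □

### C.2 Proof of Lemma 4.3

For $t=0$, a fresh table has $\binom m2s_0^2$ unmet pairs. This is the maximum by convexity, because all pairs within a part have met.

Let $t\ge1$. By (1) and (2), $\eta_t\ge e^{-\Lambda}/(2dL)$, a bound that does not depend on $m$. Fix an $s$-set $S$.

**Case 1: Some fresh table $\Delta=B[C]$ has $z:=|S\setminus\Delta|\le\eta_ts/2$.**

Consider an agent $i\notin\Delta$. By Lemma 4.1(c), $B$ owns only $O(s/m)$ pairs between $i$ and $\Delta$. By (3) and Lemma 4.2(i), agent $i$ therefore has at most $(\rho_t+O(1/m))s$ unmet partners in $\Delta$.

Removing the $z$ agents of $\Delta\setminus S$ from $\Delta$ loses at least $z\gamma_t(1-1/m)s-\binom z2$ unmet pairs. Adding the $z$ agents of $S\setminus\Delta$ gains at most $z(\rho_t+O(1/m))s+\binom z2$. The net change is at most
$$-z\big(\eta_ts-z-O(s/m)\big),$$
which is nonpositive for large $m$.

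**Case 2: Every fresh table contains fewer than $\kappa s$ agents of $S$, where $\kappa=1-\eta_t/2$.**

For a heavy block $B$, put $w_u:=|S\cap B[u]|/s_0$, and let $U$ be the first $t$ labels of its color. These weights satisfy the hypotheses of Lemma 4.1(d), with $W=|S\cap B|/s_0$. Multiplying its conclusion by $s_0^2$, the sum of $\xi$ over the ordered pairs of $S$ owned by $B$ is at most
$$\big(\kappa\eta_t+O(m^{-1/6})\big)\,s\,|S\cap B|.$$

Sum this over the heavy blocks using (6), add the light pairs using Lemma 4.2(ii), and apply (3). The number of ordered unmet pairs in $S$ is then at most
$$\big(\rho_t+\kappa\eta_t+O(m^{-1/6})+o(1)\big)s^2=\Big(\gamma_t-\frac{\eta_t^2}2+O(m^{-1/6})+o(1)\Big)s^2.$$
For large $m$ and then large $s$, this is less than $\gamma_t(1-1/m)s^2$, the number of ordered unmet pairs in a fresh table. □
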